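# Leveraging Nonlinear Drift for Doubly Exponential Forward Convergence of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model starts its reverse process from Gaussian noise, so its forward process must erase the data by the final time $T$. The variance exploding (VE) SDE does this at rate $1/\mathrm{poly}(T)$. Yang et al. [2024] reached an exponential rate by adding a linear drift, and Brešar and Mijatović [2025] showed that this Ornstein–Uhlenbeck mechanism is hard to beat within a broad class of processes. In this work, we determine how fast a drift of the same strength can erase the data. In every dimension $d\ge2$, we construct a data-independent, $1$-Lipschitz drift whose forward marginal approaches a Gaussian at the doubly exponential rate $\exp(-e^{cT})$, uniformly under the manifold hypothesis. We prove that this rate is optimal up to the constant $c$, and that neither linear nor one-dimensional drifts can beat a single exponential. For data of radius $\sqrt d$, the forward time for error $\epsilon$ drops from order $\log(d/\epsilon)$ to $O(\log\log(d/\epsilon))$, and the reverse SDE keeps its polynomial complexity. The construction also gives a Lipschitz incompressible flow on $\mathbb R^d$ that dissipates every compactly supported mean-zero passive scalar doubly exponentially.

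## 1 Introduction

Diffusion models corrupt the data distribution $q_0$ with a forward SDE and generate samples by reversing it [Song et al., 2021]. The reverse process should start from the forward marginal $q_T$, but in practice it starts from a Gaussian. The distance between these two laws is the reverse beginning error, and its decay in $T$ is the forward convergence rate. This error enters the standard convergence guarantees and is observed in practice as leakage of data information [Lin et al., 2024].

Yang et al. [2024] treat this rate as something to be designed. They add a linear drift to the VESDE and improve its rate from polynomial to exponential. Their drift shrinks the data toward the origin. After a change of time and scale, their process is an Ornstein–Uhlenbeck (OU) process.

A stronger drift always converges faster, so forward processes must be compared at equal strength. There are good reasons to expect OU to be essentially optimal in such a comparison. Under a $1$-Lipschitz drift, two trajectories driven by the same noise approach each other no faster than $e^{-T}$. Moreover, Brešar and Mijatović [2025] prove that OU is hard to beat in a large family of nonlinear processes. This leaves the following question:

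*What is the fastest forward convergence rate that a drift no stronger than the OU drift can achieve?*

We show that the answer is doubly exponential. Our drift stirs the data into fine oscillations, which the noise then removes. Stirring leaves a residue at large scales, and this residue would limit the rate to a single exponential. The key step is to cancel it exactly, for all data distributions at once, with a small extra drift. Our results are as follows.

1. For $d\ge2$ and data of radius $R$, a $1$-Lipschitz drift with constant noise reaches total variation error $\epsilon$ in time $\log_+(R/\sqrt d)+O(\log\log(d/\epsilon))$. Every linear drift of this strength needs time $\log(R/\epsilon)-O(1)$.
2. No $1$-Lipschitz drift has error below $\exp(-Cd^3e^{5T})$. Hence the optimal rate is $\exp(-e^{\Theta(T)})$ for $d\ge2$. For $d=1$ it is $e^{-\Theta(T)}$.
3. With an $L^2$-accurate score, the reverse SDE of the new process needs a number of score evaluations that is nearly linear in $d$.

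## 2 Related Work

**Analyses of the forward process.** The standard guarantees use the exponential convergence of OU [Chen et al., 2023, Conforti et al., 2023, Benton et al., 2024], and Yang et al. [2024] bring that rate to VE-based models. Other designs use non-reversible linear drifts [Lu and Tang, 2026], nonlinear Langevin drifts [Birrell et al., 2024] or superlinear drifts [Lovas and Nagy, 2026].

The closest work is Brešar and Mijatović [2025]. They prove that time of order $\log R$ is necessary for ergodic diffusions whose drift grows at most linearly in each direction. Our drift depends on time and obeys the growth bound only in norm, so their theorem does not apply to it. At $R=\sqrt d$, it needs time $O(\log\log d)$.

**Analyses of mixing by flows.** Stirring is known to accelerate diffusion [Constantin et al., 2008]. The classical lower bounds on the decay of a passive scalar are doubly exponential [Poon, 1996, Miles and Doering, 2018], while the simulations of Miles and Doering suggest exponential decay. Doubly exponential decay is known when heat steps alternate with a toral automorphism [Feng and Iyer, 2019], but no flow on the torus generates such a map.

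In continuous time, Rowan [2025] constructs flows on tori with one particular solution that decays super-exponentially. The rate is doubly exponential for a bounded velocity and $e^{-ct^2}$ for a Lipschitz one. A diffusion model needs one drift that works for all initial laws. To our knowledge, no super-exponential rate of this kind was known for a Lipschitz drift.

**Borrowed techniques.** The use of Brouwer's theorem to turn approximate control into exact control of finitely many modes comes from Agrachev and Sarychev [2005] and Shirikyan [2007]. Comparing Gaussian mixtures through their moments is standard [Wu and Yang, 2020]. Our main lower bound adapts the log-convexity method [Agmon and Nirenberg, 1967, Poon, 1996].

## 3 The Stirred Variance Exploding SDE

### 3.1 The Drifted VESDE and Its Budget

The drifted VESDE of Yang et al. [2024] is
$$\mathrm dX_t=-\frac{\beta_t}{\tau}X_t\,\mathrm dt+\sqrt{2\beta_t}\,\mathrm dB_t. \tag{1}$$
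Measure space in units of $\sqrt{2\tau}$ and time by $\int_0^t\beta_s/\tau\,\mathrm ds$. Then (1) becomes the case $f(x,t)=-x$ of
$$\mathrm dX_t=f(X_t,t)\,\mathrm dt+\mathrm dB_t,\qquad X_0\sim q_0. \tag{2}$$
We work with (2), write $q_t$ for the law of $X_t$, and allow every drift that is no stronger than $-x$.

**Assumption 3.1.** The drift is measurable in $t$ and $1$-Lipschitz in $x$, and $f(0,t)=0$.

Such a drift is *admissible*. It is *regular* if it is also smooth in $x$, its derivatives of each positive order are bounded, and $\|\nabla\operatorname{div}f\|\le\sqrt d$. Our constructions are regular, and our lower bounds need only admissibility.

### 3.2 The Reverse Process

The time reversal of (2) has unit noise and drift $-f(y,T-t)+\nabla\log q_{T-t}(y)$ [Cattiaux et al., 2023]. Fix an early stopping time $\delta\in(0,1)$ and a step parameter $\gamma\in(0,1]$. Let $\delta=t_0<\dots<t_K=T$, where $t_{j+1}-t_j=\gamma\min(t_j,1)$ except that the last step may be shorter. Given a score estimate $s$, start from $Y_0\sim\mathcal N(0,I)$ and run
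$$\mathrm dY_t=\{-f(Y_t,T-t)+s(t_{j+1},Y_{T-t_{j+1}})\}\,\mathrm dt+\mathrm dB_t,\qquad T-t\in[t_j,t_{j+1}]. \tag{3}$$
As in the exponential integrator, the score is frozen and the known drift is integrated exactly. The complexity $K$ counts score evaluations.

**Notations.** The letters $c,C,k_0$ and the notation $O(\cdot)$ refer to absolute constants. We write $\log_+=\max(\log,0)$. The variable $Z$ is standard Gaussian. The variable $V$ is independent of $Z$, and its coordinates are cosines of independent uniform angles.

## 4 The Optimal Forward Convergence Rate

We use the manifold hypothesis only through the size of the support.

**Assumption 4.1.** The law $q_0$ is supported in the centered ball of radius $R\ge1$.

**Theorem 4.2.** *Let $d\ge2$, $T_R=\log_+(R/\sqrt d)$ and $T\ge T_R$. There is a regular admissible drift, depending only on $d,R,T$, such that every $q_0$ satisfying Assumption 4.1 has*
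$$\mathrm{TV}\big(q_T,\mathcal N(0,I)\big)\le Cd\exp\big(-e^{c(T-T_R)}\big).$$

Undoing the change of units gives a direct comparison with (1). Let $U=\int_0^T\beta_t/\tau\,\mathrm dt$ and suppose $R^2\le2\tau d$. With the same noise schedule and the same Lipschitz constant $\beta_t/\tau$, we obtain
$$\mathrm{TV}\big(q_T,\mathcal N(0,2\tau I)\big)\le Cd\exp(-e^{cU}).$$
For the aggressive schedule $\beta_t=t^2$, $\tau=T^2$ of Yang et al. [2024], we have $U=T/3$. Their exponential rate is already reached with $U=O(\log(T+\log d))$.

To state the lower bounds, we allow any reference law $\pi$ and define
$$\mathcal E(f,T)=\inf_\pi\ \sup_{q_0}\ \mathrm{TV}(q_T,\pi),$$
where the supremum is over laws satisfying Assumption 4.1.

**Theorem 4.3.** *Let $f$ be admissible.*

*(1) In every dimension, $\mathcal E(f,T)\ge\exp(-Cd^3e^{5T})$.*

*(2) If $f(x,t)=A_tx$ for matrices $A_t$, then $\mathcal E(f,T)\ge c\min(1,Re^{-T})$.*

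*(3) If $d=1$, then $\mathcal E(f,T)\ge e^{-4T}/8$.*

*(4) If $d\ge2$ and $T\le T_R-\log4$, then some $q_0$ has $\mathrm{TV}(q_T,\mathcal N(0,I))\ge1/2$.*

For $d\ge2$ and $T\ge C\log(2dR)$, the best achievable error therefore lies between $\exp(-e^{6T})$ and $\exp(-e^{cT})$. The delay $T_R$ is also necessary, including its leading constant.

The stage that erases the data is divergence-free. Repeating it gives one flow that works for all horizons.

**Corollary 4.4.** *For each $d\ge2$ there is a divergence-free admissible $f$ on $\mathbb R^d\times[0,\infty)$ with the following property. If $\rho_0$ is integrable, has mean zero and is supported in the centered ball of radius $R$, then the solution of $\partial_t\rho+f\cdot\nabla\rho=\frac12\Delta\rho$ satisfies*
$$\|\rho_t\|_{L^1}\le\exp(-e^{ct})\,\|\rho_0\|_{L^1}\qquad\text{for all }t\ge t_*(d,R).$$

## 5 The Polynomial Complexity with Reverse SDE

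Stirring creates fine structure in $q_t$, which could make the reverse process expensive to discretize. This section shows that it does not.

**Assumption 5.1.** For every $j$, $\mathbb E_{q_{t_j}}\|s(t_j,\cdot)-\nabla\log q_{t_j}\|^2\le\epsilon_{\rm score}^2$.

**Theorem 5.2.** *Let $f$ be regular and admissible, let $T\ge1$, and assume Assumptions 4.1 and 5.1. The output of (3) satisfies*
$$\mathrm{TV}(\mathrm{Law}(Y_{T-\delta}),q_\delta)\le\mathrm{TV}(q_T,\mathcal N(0,I))+\epsilon_{\rm score}\sqrt T+C\big(T+\log(1/\delta)\big)\sqrt{d/K}.$$

For the drift of Theorem 4.2, the error is $O(\epsilon)$ when
$$T=T_R+C\log\log(Cd/\epsilon),\qquad\epsilon_{\rm score}\le\frac{\epsilon}{\sqrt T},\qquad K\asymp\frac{d\,(T+\log(1/\delta))^2}{\epsilon^2}.$$
This has the form of the OU bound of Benton et al. [2024], with a shorter horizon. More elaborate samplers for linear processes depend better on $\epsilon$ [Chen et al., 2026], and we do not claim to improve on them.

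## 6 The Stirring Framework

An *operation* is a divergence-free regular admissible drift on a finite time interval, applied through (2). Theorem 4.2 rests on two operations, each of duration $O(\log k)$ for an integer parameter $k$. The first erases a point in the plane.

**Lemma 6.1 (Erasing).** *Let $d=2$, $k\ge k_0$ and $S=(2k^2+1)^{60}$. There is an operation of duration $O(\log k)$ whose output, from any starting point in $[-k,k]^2$, is within total variation $e^{-k}$ of the law of $S(V+6Z)$.*

The proof starts from the observation that $\sin(My_1)$ is almost independent of the mean of $y_1$ when $y_1$ contains Gaussian noise and $M$ is large. We would like to overwrite both coordinates with functions of this quantity. A flow is invertible and the noise never stops, so in time $O(\log M)$ we can do this only up to an error $M^{-C}$. That error is merely exponential in the elapsed time.

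We therefore apply Gaussian smoothing before and after. Up to a negligible remainder, the first smoothing leaves $\mathrm{poly}(M)$ Fourier modes of the input, and the second retains $\mathrm{poly}(M)$ moments of the output. The residue is thus a finite matrix. We build a small drift with one parameter for each entry, and show that some choice of the parameters makes the whole matrix zero.

Applying Lemma 6.1 to pairs of coordinates handles data in a cube. A point of norm $\sqrt d$ can still have one very large coordinate. The second operation spreads such coordinates out.

**Lemma 6.2 (Spreading).** *Let $d\ge2$ and $k\ge k_0$. There is an operation of duration $O(\log k)$ whose output, from any starting point of norm at most $k\sqrt d$, lies in $[-k^C,k^C]^d$ except with probability $Cde^{-k}$.*

## 7 Conclusion

The exponential forward rate is a limit of linear drifts. At the same Lipschitz constant and noise level, the optimal rate is doubly exponential in every dimension above one, and it is compatible with polynomial sampling complexity.

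**Future Work and Limitation.** The result is asymptotic and the constant $c$ is small. The correcting drift comes from a fixed point theorem, although one planar problem serves all dimensions. We ran no experiments and do not study how hard the new score is to learn. The sharp value of $c$, the necessity of the $\log\log d$ term, and the best rate for time-independent drifts remain open.

## References

S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

A. Agrachev and A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*, 2005.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

J. Birrell, M. Katsoulakis, L. Rey-Bellet, B. Zhang, and W. Zhu. Nonlinear denoising score matching for enhanced learning of structured distributions. arXiv:2405.15625, 2024.

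M. Brešar and A. Mijatović. Nonasymptotic bounds for forward processes in denoising diffusions: Ornstein–Uhlenbeck is hard to beat. *Ann. Appl. Probab.*, 35(6), 2025.

P. Cattiaux, G. Conforti, I. Gentil, and C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

G. Conforti, A. Durmus, and M. Gentiloni Silveri. Score diffusion models without early stopping: finite Fisher information is all you need. arXiv:2308.12240, 2023.

P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.*, 2008.

Y. Feng and G. Iyer. Dissipation enhancement by mixing. *Nonlinearity*, 2019.

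S. Lin, B. Liu, J. Li, and X. Yang. Common diffusion noise schedules and sample steps are flawed. *WACV*, 2024.

A. Lovas and L. Nagy. Ornstein–Uhlenbeck is hard to beat, yet superlinear drift ships lower transport costs. arXiv:2609.37579, 2026.

H. Lu and Y. Tang. Steering dynamical regimes of diffusion models by breaking detailed balance. arXiv:2602.15914, 2026.

C. Miles and C. Doering. Diffusion-limited mixing by incompressible flows. *Nonlinearity*, 2018.

C.-C. Poon. Unique continuation for parabolic equations. *Comm. Partial Differential Equations*, 1996.

K. Rowan. Superexponential dissipation enhancement on $\mathbb T^d$. arXiv preprint, 2025.

A. Shirikyan. Exact controllability in projections for three-dimensional Navier–Stokes equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 2007.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

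F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.*, 2014.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

R. Yang, Z. Wang, B. Jiang, and S. Li. Leveraging drift to improve sample complexity of variance exploding diffusion models. *NeurIPS*, 2024.

# Appendix

## A The Proof of the Erasing Lemma

We first obtain two simple planar operations from a linear strain.

**Lemma A.1.** *(a) (Blur.) For $\sigma\ge2$, an operation of duration $O(\log\sigma)$ adds an independent $\mathcal N(0,\sigma^2I)$ vector to the state.*

*(b) (Shear.) Let $g$ be smooth with bounded derivatives, $g(0)=0$ and $|g'|\le\Lambda$, where $\Lambda\ge1$. An operation of duration $1+\log\Lambda$ sends $x$ to $(x_1,x_2+g(x_1))$, with error at most $2\Lambda k$ in each coordinate, except with probability $4e^{-k^2/4}$. The same holds with the coordinates exchanged.*

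**Proof.** Let $\ell(t)$ be piecewise linear with $|\ell'|\le1$, starting and ending at $0$. Under the drift $\ell'(t)(x_1,-x_2)$, the process $Y=(e^{-\ell}X_1,e^{\ell}X_2)$ satisfies $\mathrm dY=(e^{-\ell}\mathrm dB^1,e^{\ell}\mathrm dB^2)$. It equals $X$ at both ends of the interval.

For (a), move $\ell$ at unit speed along $0\to a\to-a\to0$. Both coordinates receive variance $2\sinh2a$. Choose $a$ to make this $\sigma^2$.

For (b), raise $\ell$ to $\frac12\log\Lambda$ at unit speed, hold it for unit time, and return it to $0$ at unit speed. During the hold, use the admissible divergence-free drift $(0,\Lambda^{-1/2}g(\Lambda^{-1/2}x_1))$. This adds $\int g(Y_1)\,\mathrm dt$ to $Y_2$. The martingale parts of $Y_1$ and $Y_2$ have total variances $1$ and at most $2\Lambda$. They stay below $k$ and $\sqrt\Lambda k$ in absolute value, except with probability $4e^{-k^2/4}$. The error is then at most $\Lambda k+\sqrt\Lambda k$. ∎

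**Proof of Lemma 6.1.** Set
$$n=k^2,\qquad M=2n+1,\qquad r=M^{-24},\qquad S_1=M^{31},\qquad S=M^{60}.$$

*Step 1: two orthogonal families.* Let $\mu$ be the uniform law on $[-\pi,\pi]^2$. Let $\{P_\alpha\}$ be the standard real orthonormal basis in $L^2(\mu)$ of the trigonometric polynomials of degree at most $n$ in each variable. It has $M^2$ elements, and $|P_\alpha|\le2$.

Let $\mathsf T_j$ be the Chebyshev polynomials. For $p\in\{0,\dots,n\}^2\setminus\{0\}$ define
$$H_p(z)=\mathsf T_{p_1}(z_1)\mathsf T_{p_2}(z_2),\qquad\Gamma(y_1)=\big(\mathsf T_M(\sin My_1),\ \sin My_1\big),\qquad Q_p=H_p\circ\Gamma.$$
Note that $\mathbb EH_p(V)=0$. With $\varphi=\pi/2-My_1$, we have
$$Q_p=\cos(p_1M\varphi)\cos(p_2\varphi).$$
Since $M>2n$, the sets $\{|p_1M\pm p_2|\}$ are pairwise disjoint and do not contain zero. So the $Q_p$ have disjoint frequencies in $y_1$, all of which are nonzero multiples of $M$ of size at most $M^3$. In particular,
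$$|Q_p'|\le M^3,\qquad|Q_p''|\le M^6,\qquad\lambda_p:=\int(Q_p')^2\,\mathrm d\mu\ge1.$$
The frequencies of $P_\alpha P_{\alpha'}$ are smaller than $M$. Hence
$$\int P_\alpha Q_p\,\mathrm d\mu=\int P_\alpha Q_p'\,\mathrm d\mu=0,\qquad\int P_\alpha P_{\alpha'}Q_p'Q_{p'}'\,\mathrm d\mu=\lambda_p\mathbf 1_{\alpha=\alpha',\,p=p'}. \tag{4}$$

*Step 2: the operation.* For $w=(w_{\alpha p})$ with $\|w\|_\infty\le r$, let
$$G_w(y)=\sum_{\alpha,p}\frac{w_{\alpha p}}{\lambda_p}P_\alpha(y)Q_p'(y_1),\qquad F_w=G_w-G_w(0).$$
The sum has at most $M^4$ terms. Each has size $O(M^3r)$ and frequencies $O(M^3)$. By Bernstein's inequality,
$$F_w=O(M^{-17}),\qquad\nabla F_w=O(M^{-14}),\qquad\nabla^2F_w=O(M^{-11}).$$
Fix a smooth cutoff $\chi$ that equals $1$ on $[-4,4]$ and is supported in $[-5,5]$. Define
$$\psi_w(y)=\chi(y_2)\int_0^{y_2}F_w(y_1,a)\,\mathrm da,\qquad b_w=(\partial_2\psi_w,-\partial_1\psi_w).$$
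The field $b_w$ is divergence-free and vanishes at the origin. It satisfies $b_w=O(M^{-14})$ and $\nabla b_w=O(M^{-11})$. Its first component equals $F_w$ when $|y_2|\le4$.

Let $h$ be a smooth odd function with bounded derivatives that agrees with $\mathsf T_M$ on $[-1,1]$ and has $|h'|\le2M^2$. It exists because $M$ is odd and $|\mathsf T_M'|\le M^2$ on that interval. The operation has five stages:

1. Blur with $\sigma=S_1/k$.
2. Run the drift $S_1b_w(x/S_1)$ for unit time.
3. Shear by adding $S\sin(Mx_1/S_1)$ to $x_2$, with $\Lambda=M^{30}$.
4. Shear by adding $Sh(x_2/S)$ to $x_1$, with $\Lambda=2M^2$.
5. Blur with $\sigma=6S$.

For large $k$, every stage is admissible, and the total duration is $O(\log k)$.

*Step 3: exact cancellation.* Suppose stage 2 starts at $S_1y$ with $y\in[-\pi,\pi]^2$. Write $S_1y'$ for the state after stage 2 and $Sz$ for the state after stage 4. Except with probability $O(e^{-k^2/4})$, the Brownian coordinates in stage 2 stay below $k$ and both shear estimates hold. Call this the good event.

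On the good event, the rescaled trajectory moves by $O(M^{-14})$ during stage 2. Therefore
$$y_1'=y_1+F_w(y)+O(M^{-28}). \tag{5}$$
The error of stage 3 is at most $2M^{30}k\le S_1$. So that stage ends at $(O(S_1),\ S\sin My_1'+O(S_1))$. Stage 4 then gives
$$z=\Gamma(y_1')+O(M^2S_1/S)=\Gamma(y_1')+O(M^{-27}). \tag{6}$$

Let $\bar z$ be the projection of $z$ onto the square $[-1-M^{-2},1+M^{-2}]^2$. On the good event, $\bar z=z$. On this square, $H_p=O(1)$ and $\nabla H_p=O(M^2)$. By (5), (6) and Taylor's formula, on the good event
$$H_p(\bar z)=Q_p(y_1)+Q_p'(y_1)F_w(y)+O(M^{-25}).$$
Now take $y\sim\mu$ and define $\Psi_{\alpha p}(w)=\mathbb E[P_\alpha(y)H_p(\bar z)]$. The complement of the good event contributes $O(e^{-k^2/4})$. By (4),
$$\Psi_{\alpha p}(w)=w_{\alpha p}+O(M^{-25}),$$
uniformly in $\alpha$, $p$ and $w$.

The map $\Psi$ is continuous, by pathwise continuity of the SDE in its drift and dominated convergence. For large $k$, the map $w\mapsto w-\Psi(w)$ sends the cube $\|w\|_\infty\le M^{-24}$ into itself. Brouwer's theorem gives a $w$ with
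$$\mathbb E[P_\alpha(y)H_p(\bar z)]=0\qquad\text{for all }\alpha,p. \tag{7}$$
We fix this $w$. It depends only on $k$.

*Step 4: from (7) to total variation.* Start at $x\in[-k,k]^2$. After stage 1, $y\sim\mathcal N(x/S_1,k^{-2}I)$. This law has mass $O(e^{-2k^2})$ outside $[-\pi,\pi]^2$. Its periodization has Fourier coefficients of modulus $e^{-\|j\|^2/(2k^2)}$, $j\in\mathbb Z^2$.

Truncate that series at degree $n=k^2$ in each variable. We obtain $P\in\operatorname{span}\{P_\alpha\}$ with $\int P\,\mathrm d\mu=1$ such that the signed measure $P\mu$ is within $O(e^{-2k})$ of the law of $y$ in variation norm. In particular, $\int|P|\,\mathrm d\mu\le2$.

Let $\nu$ be the signed measure obtained by applying the kernel $y\mapsto\bar z$ to $P\mu$. It is within $O(e^{-2k})$ of the law of $z$. The $H_p$ and the constants span the polynomials of degree at most $n$ in each variable. So by (7), $\nu$ and the law of $V$ integrate all such polynomials equally.

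After stage 5, the state divided by $6S$ is $z/6+Z$. Given $z$, its density relative to the standard Gaussian has the Hermite expansion
$$\sum_{j\in\mathbb N^2}\frac{(z/6)^j}{j!}\,\mathrm{He}_j.$$
For $\|z\|\le3$, the terms of total degree above $n$ have Gaussian $L^2$ norm at most $(\sum_{m>n}4^{-m}/m!)^{1/2}\le2^{-n}$. The remaining terms have the same integral under $\nu$ and under the law of $V$. The total error is $O(e^{-2k}+2^{-n})\le e^{-k}$. ∎

## B The Proof of the Spreading Lemma

**Proof of Lemma 6.2.** If $d\le k$, the starting point already lies in $[-k^2,k^2]^d$. So assume $d>k$ and put $m=2\lfloor d/6\rfloor$. Then $3m\le d\le4m$.

We need $m\times m$ matrices $G_1,\dots,G_m$ with
$$\sum_iG_i^\top G_i=I,\qquad\Big\|\sum_ia_iG_i\Big\|\le\frac{C_0\|a\|}{\sqrt m}\quad\text{for all }a\in\mathbb R^m. \tag{8}$$
Take matrices $g_i$ with independent standard Gaussian entries. Standard net bounds show that, with positive probability, $\|\sum a_ig_i\|\le C\sqrt m\|a\|$ for all $a$ and $\Sigma:=\sum g_i^\top g_i\succeq m^2I/4$. Then $G_i=g_i\Sigma^{-1/2}$ satisfies (8).

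*One round.* Let $L\ge k$ and start at a point $x$ with $\|x\|\le L\sqrt d$. Choose three disjoint blocks $u,v,\omega$ of $m$ coordinates. We construct an operation of duration $O(\log L)$ such that, except with probability $Cde^{-k}$,
$$|X_i|\le L^4\ \text{ in the block }u,\qquad|X_i-x_i|\le L^4\ \text{ elsewhere}. \tag{9}$$

Put $\theta=\omega/L^2$, $W(\omega)=\sum_i\cos(\theta_i)G_i$ and $\lambda=1/(2C_0)$. Let $\zeta:\mathbb R^m\to\mathbb R^m$ be a smooth $1$-Lipschitz radial truncation. It is the identity on the ball of radius $L^{3/2}\sqrt d$ and is bounded by twice that radius. For a time $t'\le2/\lambda$ chosen below, perform three stages:

1. Blur the coordinates of $\omega$ in pairs, with $\sigma=L^3$.
2. For time $t'$, give $v$ the drift $\lambda W(\omega)\zeta(u)$.
3. For time $t'$, give $u$ the drift $-\lambda W(\omega)^\top\zeta(v)$.

All other drift components are zero. The last two drifts are divergence-free and vanish at the origin. By (8), their Lipschitz constants are at most $\frac12+O(L^{-1/2})$.

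After stage 1, the angles $\theta_i$ modulo $2\pi$ are independent, and each is within total variation $O(e^{-L^2/2})$ of uniform. We may therefore take them exactly uniform. Also, all Brownian coordinates stay below $L$ during the round, except with probability $Cde^{-k}$. On that event $u$ and $v$ have norm $O(L\sqrt d)$ throughout, so we may replace $\zeta$ by the identity.

Measure time from the start of stage 2, and define
$$a_i=\lambda\int_0^{t'}\cos\theta_i\,\mathrm dt,\qquad a_i'=\lambda\int_{t'}^{2t'}\cos\theta_i\,\mathrm dt,\qquad A=\sum_ia_iG_i,\qquad A'=\sum_ia_i'G_i.$$
The pairs $(a_i,a_i')$ are independent and centered, and they lie in $[-2,2]^2$. Moreover,
$$\mathbb E[a_ia_i']=\frac{\lambda^2}2\int_0^{t'}\!\!\int_{t'}^{2t'}e^{-(t-s)/(2L^4)}\,\mathrm dt\,\mathrm ds.$$
This is $0$ at $t'=0$ and exceeds $1$ at $t'=2/\lambda$. Choose $t'$ to make it exactly $1$. Then $\mathbb E[A'^\top A]=I$ by (8).

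Let $u_0,v_0$ be the initial values of the two blocks. Given the path of $\omega$, their final values are
$$u_0-A'^\top(v_0+Au_0)\qquad\text{and}\qquad v_0+Au_0,$$
plus a centered Gaussian vector with covariance at most $O(\log L)\,I$.

Each coordinate of $u_0-A'^\top(v_0+Au_0)$ and of $Au_0$ has mean zero. By (8), it is an $O(L)$-Lipschitz function of $(a,a')\in[-2,2]^{2m}$. A uniform angle is a Lipschitz function of a Gaussian. So $(a,a')$ is an $O(1)$-Lipschitz function of Gaussian variables and Brownian paths, in the Cameron–Martin norm. Gaussian concentration bounds each of these coordinates by $O(L\sqrt k)$, except with probability $2e^{-k}$. The remaining changes are Gaussian with variance at most $2L^6$. A union bound proves (9).

*Four rounds.* Use $L=k,k^5,k^{25},k^{125}$, with blocks $u$ that together cover all coordinates. By (9), each round ends within the radius required by the next. At the end, every coordinate is at most $4k^{500}$ in absolute value. ∎

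## C The Proof of the Forward Convergence Rate

**Lemma C.1.** *For $d\ge2$ and $k\ge k_0$, there are an operation of duration $O(\log k)$ and numbers $1\le S_i\le\sigma_i/6\le k^C$ with the following property. From any starting point of norm at most $k\sqrt d$, the output is within total variation $Cde^{-k}$ of the law of $(S_iV_i+\sigma_iZ_i)_{i\le d}$.*

**Proof.** Apply Lemma 6.2. Then apply Lemma 6.1 in parallel to disjoint pairs of coordinates, with a sufficiently large fixed power of $k$ as its parameter. A direct sum of admissible drifts is admissible. This settles even $d$.

If $d$ is odd, give the last coordinate zero drift during this step. Afterwards the last two coordinates are at most $k^C$ in absolute value, except with probability $Cde^{-k}$. Apply Lemma 6.1 to them with a larger power of $k$. Meanwhile, give the other coordinates zero drift, which only increases their Gaussian variances. ∎

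**Proof of Theorem 4.2.** Enlarging $C$ covers bounded values of $T-T_R$. Otherwise, set $k=\lceil e^{c(T-T_R)}\rceil$ with $c$ small.

First run $f=-x$ for time $T_R$. The state then has norm at most $k\sqrt d$, except with probability $e^{-k}$. Next apply Lemma C.1. By data processing, it remains to send the product law of that lemma exactly to $\mathcal N(0,I)$. We do so one coordinate at a time, in parallel.

For $t\in[0,1]$, let
$$\xi_t=(1-t)S_iV_i+\sigma_iZ_i+B_t,\qquad f_i(x,t)=-S_i\,\mathbb E[V_i\mid\xi_t=x].$$
By Itô's formula, the density of $\xi_t$ solves the Fokker–Planck equation with drift $f_i$. The conditional law of $V_i$ is an exponential family with natural parameter $\vartheta x$, where
$$\vartheta=\frac{(1-t)S_i}{\sigma_i^2+t}\le\frac1{36S_i}.$$
Since $|V_i|\le1$, we get $|f_i'|\le S_i\vartheta\le1$ and $|f_i''|\le8S_i\vartheta^2\le1$, and the higher derivatives are bounded. Symmetry gives $f_i(0,t)=0$. The resulting drift is regular and admissible. By uniqueness for the Fokker–Planck equation, it takes coordinate $i$ to $\mathcal N(0,\sigma_i^2+1)$.

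If $c$ is small, the remaining time exceeds any prescribed constant multiple of $\log k$. Spend it with drift $-\lambda_ix_i$. The final variance is above $1$ for $\lambda_i=0$ and below $1$ for $\lambda_i=1$. Some $\lambda_i\in[0,1]$ makes it exactly $1$. The total error is at most $Cde^{-k}$. ∎

**Proof of Corollary 4.4.** Concatenate the operations of Lemma C.1 with $k_j=\lceil\exp(D^j)\rceil$, $j\ge1$, for a large absolute constant $D$. The $j$-th ends at a time $T_j\le C_1D^j$, where $C_1$ does not depend on $D\ge2$. Take $D\ge4C_1$, so that $e^{T_{j-1}}\le k_j^{1/4}$.

Grönwall's inequality gives $\|X_t\|\le e^t(R+\sup_{s\le t}\|B_s\|)$. For large $j$, the $j$-th operation therefore starts within radius $k_j\sqrt d$, except with probability $e^{-k_j}$. Any two initial laws supported in the ball are then within total variation $Cde^{-k_j}$ at all times $t\ge T_j$.

For $t\le T_{j+1}$ we have $k_j\ge e^{t/(C_1D)}$. Apply this to the normalized positive and negative parts of $\rho_0$, and decrease $c$ to absorb the factor $Cd$. ∎

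## D The Proof of the Lower Bounds

**Proof of Theorem 4.3(1).** We use only the Lipschitz bound. Mollification preserves that bound and changes $f$ by an arbitrarily small amount in the supremum norm. By Girsanov's theorem, we may thus assume that $f$ is smooth with bounded derivatives. Compactly supported smooth densities then evolve into Schwartz functions, which justifies the integrations by parts below. Norms of functions are in $L^2(\mathbb R^d)$ unless marked otherwise.

Let $q_0(x)\propto\prod_i\psi(\sqrt d\,x_i)$ for a fixed smooth bump $\psi$ supported in $(0,1)$, and let $q_0'(x)=q_0(-x)$. Both laws are supported in the unit ball. Put
$$\rho_t=q_t-q_t',\qquad\mathcal L=-\tfrac12\Delta,\qquad N=\frac{\langle\mathcal L\rho,\rho\rangle}{\|\rho\|^2}.$$
Then $\|\rho_0\|\ge1$ and $N(0)\le Cd^2$.

Let $g=f*\mathcal N(0,I/d)$. Pointwise,
$$\|f-g\|\le1,\qquad\|\nabla g\|\le1,\qquad\|\nabla\operatorname{div}g\|\le d^{3/2}.$$
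The Fokker–Planck equation reads $\partial_t\rho=-\mathcal L\rho+\mathcal B\rho+E$, where
$$\mathcal B\rho=-g\cdot\nabla\rho-\tfrac12(\operatorname{div}g)\rho,\qquad E=-(f-g)\cdot\nabla\rho+(\tfrac12\operatorname{div}g-\operatorname{div}f)\rho.$$
We have $\|E\|\le\|\nabla\rho\|+\frac32d\|\rho\|$. Integration by parts gives $\langle\mathcal B\rho,\rho\rangle=0$ and
$$2\langle\mathcal B\rho,\mathcal L\rho\rangle=-\int\nabla\rho\cdot(\nabla g)\nabla\rho-\frac12\int\rho\,\nabla\operatorname{div}g\cdot\nabla\rho\le\|\nabla\rho\|^2+\tfrac12d^{3/2}\|\rho\|\|\nabla\rho\|.$$
Since $\|\nabla\rho\|^2=2N\|\rho\|^2$, as long as $\rho\ne0$ we obtain
$$\begin{aligned}N'\|\rho\|^2&=-2\|(\mathcal L-N)\rho\|^2+2\langle E,(\mathcal L-N)\rho\rangle+2\langle\mathcal B\rho,\mathcal L\rho\rangle\\&\le\tfrac12\|E\|^2+2\langle\mathcal B\rho,\mathcal L\rho\rangle\\&\le(5N+3d^3)\|\rho\|^2.\end{aligned}$$
Hence $N(t)\le Cd^3e^{5t}$. Also $(\log\|\rho\|)'\ge-N-d/2$. So $\rho$ never vanishes, and $\|\rho_T\|\ge\exp(-Cd^3e^{5T})$.

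To pass to $L^1$, split Plancherel's integral at frequency $\kappa$:
$$\|\rho_T\|^2\le\kappa^d\|\rho_T\|_{L^1}^2+2N(T)\kappa^{-2}\|\rho_T\|^2.$$
Choose $\kappa^2=Cd^3e^{5T}\ge4N(T)$. This gives $\|\rho_T\|_{L^1}\ge\exp(-Cd^3e^{5T})$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 4.3(2).** Let $\Phi_t$ be the fundamental matrix of $A_t$, so that $\|\Phi_t^{-1}\|\le e^t$. Then
$$\Phi_T^{-1}X_T=X_0+\int_0^T\Phi_t^{-1}\mathrm dB_t,$$
and the Gaussian integral has covariance at most $e^{2T}I/2$. The sign of the first coordinate distinguishes the starting points $\pm Re_1$ with advantage at least $c\min(1,Re^{-T})$. ∎

**Proof of Theorem 4.3(3).** Start from $0$ and $1$ with the same noise. The trajectories stay ordered and at least $e^{-T}$ apart, so their means differ by at least $e^{-T}$. Since $(\mathbb EX_t^2)'\le2\mathbb EX_t^2+1$, their second moments sum to at most $2e^{2T}$. By Cauchy–Schwarz, $e^{-2T}\le4e^{2T}\,\mathrm{TV}(q_T,q_T')$. Now use the triangle inequality. ∎

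**Proof of Theorem 4.3(4).** Start from $Re_1$. For $d\ge2$ the process does not hit the origin, by Girsanov's theorem. Since $\|f(x,t)\|\le\|x\|$, Itô's formula gives $\mathrm d\|X_t\|\ge-\|X_t\|\,\mathrm dt+\mathrm dW_t$ for a scalar Brownian motion $W$. Therefore
$$\|X_T\|\ge4\sqrt d+\int_0^Te^{t-T}\mathrm dW_t.$$
By Chebyshev's inequality, the set $\{\|x\|\ge2\sqrt d\}$ has probability at least $7/8$ under $q_T$. It has probability at most $1/4$ under $\mathcal N(0,I)$. ∎

## E The Proof of the Polynomial Complexity for Reverse SDE

We adapt the telescoping arguments of Conforti et al. [2023] and Benton et al. [2024].

**Proof of Theorem 5.2.** Write $\xi_t=\nabla\log q_t(X_t)$ and $I_t=\mathbb E\|\xi_t\|^2$.

*The Fisher information.* Let $h=\min(t,1)$ and $u=t-h$. For a unit vector $e$ and a test function $\phi$, the integration by parts formula of Wang [2014] states
$$\mathbb E\,\partial_e\phi(X_t)=\mathbb E\Big[\phi(X_t)\,\frac1h\int_u^t\big\langle e-(a-u)\nabla f(X_a,a)e,\ \mathrm dB_a\big\rangle\Big].$$
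The weight has second moment at most $4/h$. Summing over coordinates gives
$$I_t\le4d/\min(t,1). \tag{10}$$

*The increments of the score.* Now let $0<u<t$ with $h=t-u\le1$. Given the Brownian increments, the flow from time $u$ to time $t$ is a diffeomorphism. Let $J$ be its Jacobian at $X_u$. Changing variables and then averaging over the increments gives
$$\xi_t=\mathbb E\big[J^{-\top}(\xi_u-\nabla\log\det J)\mid X_t\big].$$
Regularity implies $\|J^{-1}-I\|\le2h$ and $\|\nabla\log\det J\|\le2h\sqrt d$. Thus $\xi_t=\mathbb E[\xi_u+\eta\mid X_t]$ with $\mathbb E\|\eta\|^2\le Ch^2(I_u+d)$. Conditional expectation is an orthogonal projection, so
$$I_t\le I_u+Ch(I_u+d),\qquad\mathbb E\|\xi_u-\xi_t\|^2\le2(I_u-I_t)+Ch(I_u+d). \tag{11}$$
For $u\in[t_j,t_{j+1}]$, (10) and (11) yield
$$\mathbb E\|\xi_u-\xi_{t_{j+1}}\|^2\le2(I_{t_j}-I_{t_{j+1}})+C\gamma d.$$

*Summing over the grid.* Put $h_j=t_{j+1}-t_j$. Summation by parts gives
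$$\sum_jh_j(I_{t_j}-I_{t_{j+1}})\le h_0I_{t_0}+\sum_{j\ge1}(h_j-h_{j-1})_+I_{t_j}\le C\gamma d\big(1+\log(1/\delta)\big).$$
Indeed, each term of the sum over $j\ge1$ is at most $4\gamma^2d$, and it vanishes once $t_{j-1}\ge1$. Hence
$$\sum_j\int_{t_j}^{t_{j+1}}\mathbb E\|\xi_u-\xi_{t_{j+1}}\|^2\,\mathrm du\le C\gamma d\big(T+\log(1/\delta)\big).$$

Compare the true reverse process with (3) started from $q_T$. By Girsanov's theorem with localization [Chen et al., 2023], their relative entropy is at most half the integrated mean squared difference of the drifts, evaluated along the true process. It is therefore at most
$$\epsilon_{\rm score}^2T+C\gamma d\big(T+\log(1/\delta)\big).$$
The grid satisfies $\gamma\le C(T+\log(1/\delta))/K$. Pinsker's inequality and data processing for the initial law complete the proof. ∎
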